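# Smeariness at Prescribed Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *modulation* $\mathfrak m_n$ compares the variance of a Fréchet sample mean at sample size $n$ with its Euclidean value. Euclidean, finite sample smeary and smeary random variables are all defined through this sequence, which raises the question of which sequences occur. We show that on every closed manifold of dimension at least three, as the smooth metric and the random variable vary, the modulations are exactly the sequences with $\mathfrak m_1=1$, $\mathfrak m_n<4n$, $\inf_n\mathfrak m_n>0$ and $\mathfrak m_n/n\to0$. Thus a mean can be smeary along the primes and have exactly the Euclidean variance at every other sample size. We also show that such behavior requires a singular tangent space covariance.

## 1 Introduction

On a Euclidean space, averaging $n$ observations divides the variance by $n$. For Fréchet means on manifolds this holds only up to a factor $\mathfrak m_n$, the modulation of Pennec (2019). Tran, Eltzner and Huckemann (2021) sort random variables by this sequence: they are *Euclidean* if it is identically one, *finite sample smeary* (FSS) if its supremum is finite and exceeds one, and *smeary* if it is unbounded. They also construct *directional smeariness*, using data on a geodesic whose Fréchet function degenerates in an orthogonal direction.

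Several shapes of the sequence are known. Polynomial smeariness was found by Hotz and Huckemann (2015) and Eltzner and Huckemann (2019), and logarithmic smeariness by Hundrieser et al. (2024). Hundrieser et al. (2020) divide FSS into Type I ($\lim\mathfrak m_n>1$) and Type II ($\lim\mathfrak m_n=1$), and simulate modulation curves with several bumps. For spheres see also Pal (2026). Closest to our subject, Schötz (2019) designs planar sets on which projected means converge at a rate $f(n^{-1/2})$, for nearly arbitrary increasing $f$, and Nakabayashi (2026) gives a circular mean for which no linear scaling has a nondegenerate limit. In learning theory, empirical risk minimization can be non-monotone in the sample size (Loog et al., 2019), and the ups and downs of regression risk as a function of the model dimension can be designed (Chen et al., 2021). To our knowledge, the following inverse problem has not been posed.

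**Question.**

(a) Which sequences are modulations?

(b) Does a small variance at one sample size force a small variance at larger sample sizes?

Here we answer (a) completely for closed manifolds of dimension at least three with a free choice of metric. The sequence is prescribed exactly, at all sample sizes at once (Theorem 5). In particular, the answer to (b) is no. As in the directional example of Tran et al. (2021), our data do not fluctuate in the degenerate direction. This is unavoidable: for nonsingular covariance the answer to (b) is yes, up to constants (Theorem 11).

## 2 Assumptions, Notation and Definitions

Let $M$ be a closed connected Riemannian manifold of dimension $m$ with distance $d$. Smooth always means $C^\infty$. A *mean* of a probability measure $Q$ is a minimizer of $F^Q(p)=\int d(x,p)^2\,dQ(x)$. For independent copies $X_1,X_2,\dots$ of $X$ with law $P$, let $P_n$ be the empirical measure, $F=F^P$ and $F_n=F^{P_n}$. By $\log_px$ we denote a measurable choice of the initial velocity of a minimizing geodesic $[0,1]\to M$ from $p$ to $x$.

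**Assumptions 1.**

1. $X$ is not a.s. constant.
2. $P$ has a unique mean $\mu$.
3. $\hat\mu_n$ is a measurable, possibly randomized, selection of a mean of $P_n$.

**Definition 2.** With $V=F(\mu)$ and $V_n=\mathbb E[d(\hat\mu_n,\mu)^2]$, the *modulation* is $\mathfrak m_n=nV_n/V$.

**Definition 3.** A sequence $(a_n)_{n\ge1}$ is *admissible* if
$$a_1=1,\qquad a_n<4n\ \text{ for all }n,\qquad \inf_na_n>0,\qquad a_n/n\to0 .$$

**Lemma 4.** *Under Assumptions 1 the modulation is admissible.*

*Proof.* Since $\hat\mu_1=X_1$, we have $\mathfrak m_1=1$. Consistency (Bhattacharya and Patrangenaru, 2003) and bounded convergence give $V_n\to0$.

By Toponogov's theorem there is $\Lambda>0$ such that for all $x,p$ and $v\in T_pM$,
$$d(x,\exp_pv)^2\le d(x,p)^2-2\langle\log_px,v\rangle+\Lambda|v|^2. \tag{1}$$
If $p$ is a mean of $Q$, integrating (1) shows that $\int\log_px\,dQ=0$ and $F^Q\le F^Q(p)+\Lambda d(p,\cdot)^2$. In particular $\xi_n=\int\log_\mu x\,dP_n$ has $\mathbb E|\xi_n|^2=V/n$. Using also (1) with $p=\mu$ and $v=\xi_n/\Lambda$, we get
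$$\Lambda^{-1}|\xi_n|^2\le F_n(\mu)-F_n(\hat\mu_n)\le\Lambda\, d(\hat\mu_n,\mu)^2 .$$
Hence $\mathfrak m_n\ge\Lambda^{-2}$. Moreover
$$d(\hat\mu_n,\mu)^2\le2F_n(\mu)+2F_n(\hat\mu_n)\le4F_n(\mu)-2|\xi_n|^2/\Lambda,$$
so $\mathfrak m_n\le4n-2/\Lambda$. ∎

## 3 Every Admissible Sequence Is a Modulation

**Theorem 5.** *Let $M$ be a closed connected smooth manifold of dimension $m\ge3$. A sequence $(a_n)$ is admissible if and only if there are a smooth Riemannian metric on $M$ and a random variable $X$ satisfying Assumptions 1 with*
$$\mathfrak m_n=a_n\quad\text{for all }n\ge1 .$$
*They can be chosen so that all sample means are a.s. unique.*

Necessity is Lemma 4. The construction starts from the familiar fact that two antipodal points of a two-sphere have a circle of means. We rotate a hyperbolic region about its boundary, which carries the data, so that a sample has one mean on each rotated copy, or *page*. The support is chosen so that the mean within a page determines the sample, and hence its size. A small conformal change then makes one page attract samples of size $n$, and almost no others. Its distance from $\mu$ adjusts $V_n$.

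### 3.1 Data in the Hyperbolic Plane

In $\mathbb H^2$ write $|xz|$ for distance and $[x,z]$ for segments, and fix a point $o$. Take $N\ge8$ equally spaced points on the circle of radius $R$ about $o$. The complete geodesics $B_1,\dots,B_N$ tangent to the circle at these points are the *sides*. For large $R$ they have positive mutual distances and bound a closed convex region $D\ni o$. Let $I_j^0\subset B_j$ be the segment of length $2$ centered at the point of tangency, and put $I^0=\bigcup_jI^0_j$. Then $R\le|ox|\le R+1$ on $I^0$.

A probability measure $Q$ on $I^0$ has a unique hyperbolic mean $b(Q)$, which is continuous in $Q$ and lies in the convex hull of its support. Put
$$W(Q)=F^Q(b(Q)),\qquad \Sigma(Q)=\bigcup_{x\in\operatorname{supp}Q}[x,b(Q)] .$$
Call $Q$ *spread* if it is not carried by one side. Then $b(Q)$ is interior to $D$, since on $\partial D$ the gradient of $F^Q$ has a nonzero normal component. Finite sets are identified with their uniform measures.

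As $\operatorname{Hess}F^Q\ge2$, we have $|o\,b(Q)|\le|\int\log_ox\,dQ|$. So if $b(P)=o$ and $\xi_n=\int\log_ox\,dP_n$, Hoeffding's inequality gives
$$\mathbb P\{|o\,b(P_n)|\ge r\}\le\mathbb P\{|\xi_n|\ge r\}\le4e^{-nr^2/(16R^2)}. \tag{2}$$

**Lemma 6.** *There is a perfect compact set $K^0\subset I^0$ meeting every side such that, for every spread finite $S\subset K^0$, the set $\Sigma(S)$ contains none of the following points:*

(a) *$o$;*

(b) *$b(Q)$, where $Q$ is spread, has rational weights, and has finite support in $K^0$ not contained in $S$;*

(c) *$b(S')$, where $S'\subsetneq S$ is spread.*

*Proof.* Consider a measure with finitely many atoms, at least two. Move one atom $z$ along a side $B$, keeping the weights and the other atoms fixed. We claim that for any complete geodesic $\ell\ne B$, the mean lies on $\ell$ only for a discrete set of $z$.

The mean is real analytic in $z$ by the implicit function theorem, so otherwise it lies on $\ell$ for all $z\in B$. Let $z$ tend to an ideal endpoint of $B$ that is not an endpoint of $\ell$. The projections of the atoms to $\ell$ stay bounded. So does the mean, which lies between them. This contradicts the vanishing of the weighted sum of logarithms at the mean, in which exactly one term diverges. The claim follows.

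Each forbidden incidence says that a certain point lies on $[x,b(S)]$ for some $x\in S$. These are countably many closed conditions on finite products of the $I^0_j$. By the claim, each is nowhere dense:

- For (a), take $\ell$ through $x$ and $o$, and move a point of $S\setminus\{x\}$.
- For (b), take $\ell$ through $x$ and $b(S)$, and move an atom of $Q$ outside $S$.
- For (c), take $\ell$ through $x$ and $b(S')$, and move a point of $S\setminus(S'\cup\{x\})$.

The last item leaves the case $S=S'\cup\{x\}$. Here $b(S)\ne b(S')$, because $\log_{b(S')}x\neq0$. Comparing $F^{S'}$ and $F^S$ at these two points gives $|x\,b(S)|<|x\,b(S')|$, so the incidence never occurs.

By the Kuratowski–Mycielski theorem (Kechris, 1995, Theorem 19.1), given countably many meager relations on $I^0$, a generic compact subset of $I^0$ has no tuple of distinct points satisfying any of them. A generic compact subset is also perfect, and meeting every side is a nonempty open condition. ∎

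Next we make the hyperbolic modulation small. The mechanism is an approximate form of stickiness (cf. Hotz et al., 2013).

**Lemma 7.** *Let $\delta>0$. There is $N$ such that for all large $R$ there are compact segments $I_j\subset I_j^0$ and an atomless law $P$ with support $K\subset K^0\cap\bigcup_jI_j$ with the following properties. Here $\Gamma$ denotes the union of all $[x,z]$ with $x,z\in\bigcup_jI_j$.*

(i) *$b(P)=o\notin\Gamma$.*

(ii) *$n\,\mathbb E|o\,b(P_n)|^2\le\delta R^2$ for $n\ge2$.*

(iii) *$\mathbb P\{P_2\text{ is not spread}\}\le\delta$, and $n\,\mathbb P\{b(P_n)\in\Gamma\}\le\delta$ for $n\ge3$.*

*Proof.* Let $\nu_j$ be any laws on $I^0_j$. As $R\to\infty$, the vectors $R^{-1}\int\log_ox\,d\nu_j$ tend to the vertices of a regular $N$-gon, uniformly in the $\nu_j$. So for large $R$ there are weights $0<p_j\le2/N$ for which $P=\sum p_j\nu_j$ has mean $o$. We first prove (ii) for all such $P$. The positive constants $c_N,C_N$ depend only on $N$.

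Suppose that no side carries more than half of the sample, and let $r=|o\,b(P_n)|\le R+1$. For $x$ on all sides but at most one, the angle at $o$ between $x$ and $b(P_n)$ is at least $\pi/(2N)$. For these $x$ the law of cosines gives $|x\,b(P_n)|\ge R+r-C_N$. Therefore
$$(R+1)^2\ge W(P_n)\ge\tfrac12(R+r)^2+\tfrac12(R-r)^2-C_NR,$$
whence $r^2\le C_NR$. Some side carries more than half of the sample with probability at most $4(8/N)^{\lfloor n/2\rfloor}$. Thus
$$nR^{-2}\,\mathbb E|o\,b(P_n)|^2\le C_Nn/R+16n(8/N)^{\lfloor n/2\rfloor}. \tag{3}$$

For a second estimate, note that the unit vector field pointing to $x$ has covariant derivative at most $2$ at distance at least $1$ from $x$. Hence, for large $R$, at every point of the ball $B(o,\pi/(8N))$ the directions to different $I_j^0$ make angles of at least $\pi/N$. So for any unit vector $e$ there, at most two of the $I_j^0$ are seen at an angle less than $\pi/(2N)$ from $\pm e$. If $e$ makes the angle $\vartheta$ with the direction to $x$, then
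$$\operatorname{Hess}\tfrac12|x\,\cdot|^2(e,e)\ge|x\,\cdot|\sin^2\vartheta .$$
Consequently $\operatorname{Hess}F_n\ge c_NR$ on that ball whenever no side carries more than a third of the sample. If moreover $|\xi_n|/R$ is below a suitable constant depending on $N$, convexity gives $|o\,b(P_n)|\le C_N|\xi_n|/R$. By Hoeffding's inequality and (2),
$$nR^{-2}\,\mathbb E|o\,b(P_n)|^2\le C_NR^{-2}+C_Nne^{-c_Nn}. \tag{4}$$

Choose $N$ such that $2/N\le\delta$, the last term of (3) is at most $\delta/2$ for all $n\ge2$, and $nN^2(4/N)^n\le\delta$ for all $n\ge3$. For large $R$, (ii) follows from (3) if $n\le\sqrt R$, and from (4) otherwise.

Now fix $R$ and points $x_j\in K^0\cap B_j$. Let $I_j$ be a short neighborhood of $x_j$ in $I_j^0$, and let $\nu_j$ be atomless on $K^0\cap I_j$. By Lemma 6, the set $\bigcup_{i,j}[x_i,x_j]$ contains neither $o$ nor the mean of any rational measure on $\{x_1,\dots,x_N\}$ with at least three atoms.

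As the $I_j$ shrink, $\Gamma$ therefore stays away from $o$. So (2) gives (iii) for $n>n_0$, with $n_0$ independent of the shrinking. For short enough $I_j$, a sample of size $n\le n_0$ with mean in $\Gamma$ meets at most two sides. This has probability at most $N^2(4/N)^n$. ∎

From now on $(a_n)$ is admissible. Put $a=\inf a_n$ and $\alpha=\max a_n/n<4$. Fix $0<\eta<1/10$ with $\alpha<(1-\eta)(2-4\eta)^2$, and apply Lemma 7 with $\delta=a\eta^3/100$. Our target variances are $v_n=a_nW(P)/n$. Since $R^2\le W(P)\le(R+1)^2$, we may take $R>3/\eta$ so large that
$$aR^2/n\le v_n<(1-\eta)(2-4\eta)^2R^2 . \tag{5}$$
Note that $v_n\to0$.

### 3.2 Rotating about the Boundary

Let $\mathbb T=\mathbb R/10R\mathbb Z$, write $|y|$ for the distance of $y\in\mathbb T$ from $0$, and let $\rho$ be the distance to $\partial D$. Choose a smooth $\psi:D\to[0,1]$ that is positive in the interior, equals $1$ where $\rho\ge1$, and equals $2\pi\rho/(10R)$ where $\rho$ is small. Collapse each circle $\{s\}\times\mathbb T$, $s\in\partial D$, of $D\times\mathbb T$ to a point. This gives a three-manifold $M_0$ with the metric
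$$g_0=g_{\mathbb H}+\psi(s)^2dy^2 .$$
Near a side, in Fermi coordinates $(\rho,\sigma)$ and with $\vartheta=2\pi y/(10R)$, the metric is $d\rho^2+\rho^2d\vartheta^2+\cosh^2\!\rho\,d\sigma^2$, so it is smooth. It is complete because the projection $\Pi:M_0\to D$ is proper and $1$-Lipschitz.

The copies $D\times\{y\}$ are the *pages*, and their common boundary is the *binding*. For $x$ on the binding we have $d_0(x,p)=|x\,\Pi p|$. So the $g_0$-means of a measure $Q$ on $K$ form the set $\Pi^{-1}(b(Q))$. Put $\mu=(o,0)$ and $\Delta(s,y)=d_0(\mu,(s,y))$.

**Lemma 8.** *The function $\Delta$ is $1$-Lipschitz in each variable and nondecreasing in $|y|$. It satisfies $\Delta(s,0)=|os|$ and $\Delta(s,y)\ge\min(|y|,R-1)$, and $\Delta(s,y)\le4R$ if $|os|\le R+1$. Moreover,*
$$\Delta(s,y)^2=|os|^2+y^2\quad\text{if }\ |os|\le\eta R,\ \ |y|\le(2-3\eta)R. \tag{6}$$

*Proof.* The Lipschitz bounds and the value at $y=0$ follow from the form of $g_0$. To decrease $|y|$ at the end of a path without lengthening it, rotate its last part if it meets the binding, and rescale its lifted $y$-coordinate otherwise. A path through the binding gives the bound $4R$.

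On $\{\rho\ge1\}$ the metric is a product, and a path from $\mu$ needs length $R-1$ to leave this set. This gives the lower bound. In the situation of (6), a path leaving this set has length at least $(2-\eta)R-2>|os|+|y|$. ∎

Fix a smooth $\chi:\mathbb H^2\to[0,1]$ that is positive exactly on $\operatorname{int}D\cap B(o,4R)$. For smooth $w$ on $\mathbb H^2\times\mathbb T$ with $|w|<1$, put
$$g_w=(1+\chi(s)w(s,y))\,g_0 .$$
The function $\chi$ vanishes to infinite order on $\partial D$. Hence $g_w$ is smooth on $M_0$, and $g_w\to g_0$ in $C^2$ as $w\to0$ in $C^2$. Call $y_*$ a *wall* if $\partial_yw(\cdot,y_*)\equiv0$. A *leg* of a point $p$ is a minimizing $g_w$-geodesic $[0,1]\to M_0$ from a point of $K$ to $p$.

**Lemma 9.** *For every neighborhood $\mathcal U$ of $\Gamma$ there is $0<\kappa<1/10$ with the following property. If $\|w\|_{C^2}\le\kappa$ and $p$ is a $g_w$-mean of a probability measure on $K$, then at least one of the following holds.*

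(A) *All legs of $p$ project into $\mathcal U$.*

(B) *Every leg of $p$ avoids the binding on $(0,1]$, and its $y$-coordinate is either constant or never a wall.*

*Proof.* Otherwise there are counterexamples $(w_i,Q_i,p_i)$ with $\kappa_i=\|w_i\|_{C^2}\to0$. After passing to a subsequence, $Q_i\to Q$ and $p_i\to p$, where $p$ is a $g_0$-mean of $Q$. Thus $\Pi p=b(Q)$. Any sequence of legs $\gamma_i$ of $p_i$ subconverges in $C^1$ to a minimizing $g_0$-geodesic from some $x\in K$ to $p$. The limit has length $|x\,b(Q)|$, so it projects with constant speed onto $[x,b(Q)]$.

If $Q$ is not spread, then $b(Q)\in\bigcup I_j$ and $[x,b(Q)]\subset\Gamma$. Choosing $\gamma_i$ to violate (A) gives a contradiction.

If $Q$ is spread, choose $\gamma_i$ to violate (B). The segment $[x,b(Q)]$ leaves $\partial D$ transversally and does not return. By $C^1$-convergence there are $c,C>0$ such that for large $i$,
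$$\psi(\Pi\gamma_i(\sigma))\ge c\sigma,\qquad\chi(\Pi\gamma_i(\sigma))\le C\sigma^2\qquad(0\le\sigma\le1).$$
So $\gamma_i$ avoids the binding on $(0,1]$. Its $y$-coordinate must therefore be nonconstant and meet a wall $y_*$. Let $\lambda=\sup_\sigma|y(\sigma)-y_*|>0$. The geodesic equation for $y$ is
$$\frac{d}{d\sigma}\big[(1+\chi w_i)\psi^2\dot y\big]=\tfrac12\,\chi\,\partial_yw_i\,|\dot\gamma_i|_{g_0}^2 .$$
The bracket tends to $0$ as $\sigma\to0$, since $\psi\dot y$ is bounded. Also $|\partial_yw_i|\le\kappa_i\lambda$ along $\gamma_i$. Integration gives $|\dot y|\le C'\kappa_i\lambda$, and hence $\lambda\le C'\kappa_i\lambda$. This is impossible for large $i$. ∎

### 3.3 Attracting Selected Samples

For $\phi$ small in $C^2$, the metric $(1+\chi\phi)g_{\mathbb H}$ is complete and negatively curved. The sides remain geodesics with unchanged arc length, so $D$ remains convex. Let $b^\phi(Q)\in D$ be the unique mean of $Q$ in this metric, and let $W^\phi(Q)$ be the minimal value of its Fréchet function. If $Q$ is not spread, then $b^\phi(Q)=b(Q)$.

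**Lemma 10.** *Let $Z\subset D$ be compact with $o\notin Z$. Let $h:\mathbb H^2\to[0,1]$ be smooth, with zero set $Z$ and equal to $1$ outside a compact set. For every $\zeta>0$ there is $\epsilon>0$ such that, for all small $\tau>0$ and all $e\in[\epsilon/2,\epsilon]$, the function $\phi=\tau(h-e)$ has the following properties.*

(i) *$W^\phi(Q)<W(Q)$ for all spread $Q$ on $K$ with $\Sigma(Q)\subset Z$.*

(ii) *$W^\phi(P)>W(P)$.*

(iii) *$\mathbb P\{P_n\text{ spread},\ \Sigma(P_n)\not\subset Z,\ W^\phi(P_n)\le W(P_n)\}\le\zeta n^{-3}$ for all $n$.*

(iv) *$|b^\phi(Q)\,b(Q)|\le\zeta$ for all $Q$ on $K$.*

*Proof.* For (i), note that the segments of $\Sigma(Q)$ become strictly shorter.

Let $\gamma_x:[0,1]\to D$ be the hyperbolic geodesic from $x$ to $b(Q)$, and let $\gamma^\phi_x$ be the perturbed geodesic from $x$ to $b^\phi(Q)$. By compactness, and uniqueness of hyperbolic means and geodesics, $\gamma_x^\phi\to\gamma_x$ in $C^1$ as $\tau\to0$, uniformly in $x$, $Q$ and $e$. This proves (iv). Put
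$$H(Q)=\int\!\!\int_0^1(\chi h)(\gamma_x)\,|\dot\gamma_x|^2\,d\sigma\,dQ(x).$$
With norms taken in $g_{\mathbb H}$, we have uniformly
$$W^\phi(Q)=\int\!\!\int_0^1(1+\chi\phi)(\gamma_x^\phi)\,|\dot\gamma^\phi_x|^2\,d\sigma\,dQ\ \ge\ W(Q)+\tau\big(H(Q)-\epsilon W(Q)-o(1)\big).$$
Since $W(Q)\le4R^2$, for small $\tau$ the inequality $W^\phi(Q)\le W(Q)$ forces $H(Q)\le5R^2\epsilon$.

As $\chi h>0$ near $o$, there are $r_0,c_0>0$ such that $H(Q)\ge c_0$ whenever $|o\,b(Q)|\le r_0$. Taking $5R^2\epsilon<c_0$ gives (ii).

If $P_n$ is spread and $\Sigma(P_n)\not\subset Z$, then $H(P_n)>0$. So the probability in (iii) is at most $\mathbb P\{0<H(P_n)\le5R^2\epsilon\}$. By (2) this is at most $\zeta n^{-3}$ for all $n$ beyond a threshold independent of $\epsilon$. For each remaining $n$ it tends to $0$ with $\epsilon$. ∎

### 3.4 Proof of Theorem 5

**Step 1: assigning samples to pages.** For $n\ge2$ let $E_n$ be the event that $P_n$ is spread and $\Sigma(P_n)\subset\Gamma$. By (2), $\mathbb P(E_n)$ decays exponentially. Note that $E_2$ is simply the event that $P_2$ is spread. Put
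$$u_n(y)=\mathbb E\big[|o\,b(P_n)|^2;E_n^c\big]+\mathbb E\big[\Delta(b(P_n),y)^2;E_n\big].$$
Let $G_2=E_2\cap\{|o\,b(P_2)|\le\eta R\}$. For $n\ge3$ let $G_n\subset K^n$ consist of the samples with distinct entries, $b(P_n)\notin\Gamma$ and $|o\,b(P_n)|\le\eta R$. These samples are spread. Lemma 7 and Markov's inequality give $\mathbb P(G_n)>1-\eta$ for all $n\ge2$.

By Lemma 8, $u_2$ is continuous and strictly increasing in $|y|\le(2-3\eta)R$. By (5) and (6),
$$u_2(0)<v_2<u_2(-(2-4\eta)R).$$
Hence $u_2(y_2)=v_2$ for some $y_2\in(-(2-4\eta)R,0)$.

For $n\ge3$ we have $u_n\le17\delta R^2/n\le v_n/2$. Define
$$y_n=\frac1n+\sup_{j\ge n}\sqrt{\frac{v_j}{1-\eta}},\qquad\ell_n=\frac1{8n^2}.$$
Choose a compact, permutation invariant set $A_n\subset G_n$ with
$$\mathbb P(A_n)=\frac{v_n-u_n(y_2)}{y_n^2}\le1-\eta .$$
To obtain it, take a symmetric compact subset of $G_n$ with larger probability and intersect it with $\{\max_if(x_i)\le c\}$, where $f:K\to\mathbb R$ is continuous and injective. The probability is continuous in $c$, since $P$ is atomless.

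With $\ell_2>0$ to be chosen shortly, put for $n\ge2$
$$J_n=[y_n-\ell_n,y_n+\ell_n],\qquad O_n=[y_n-2\ell_n,y_n+2\ell_n],\qquad J=\prod_{n\ge2}J_n .$$
For $n\ge3$ we have $y_n-y_{n+1}\ge1/(n(n+1))$. So for small $\ell_2$ the $O_n$ are disjoint, lie in $\{0<|y|<(2-3\eta)R\}$, and accumulate only at $0$.

Let $\iota_n=2$ on $E_n$, let $\iota_n=n$ on $A_n$ (for $n\ge3$), and let $\iota_n=0$ otherwise. For $t\in J$, with $t_0=0$, the *intended sample mean* and its variance are
$$q_n=(b(P_n),t_{\iota_n}),\qquad U_n(t)=\mathbb E\,d_0(\mu,q_n)^2 .$$
Then $U_2(t)=u_2(t_2)$. For $n\ge3$, (6) gives
$$U_n(t)-v_n=u_n(t_2)-u_n(y_2)+\mathbb P(A_n)(t_n^2-y_n^2).$$
At the endpoints of $J_n$ the last term has modulus at least $v_n\ell_n/(2y_n)\ge aR/(32n^3)$. On the other hand, $|u_n(t_2)-u_n(y_2)|\le8R\,\ell_2\,\mathbb P(E_n)$. We can therefore fix $\ell_2$, and then $c_*>0$, such that for all $n\ge2$ and $t\in J$,
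$$\pm\big(U_n(t)-v_n\big)\ge c_*n^{-3}\quad\text{whenever }|t_n|=|y_n|\pm\ell_n . \tag{7}$$

Finally let $Z_2=\Gamma$, and for $j\ge3$ let $Z_j$ be the union of the sets $\Sigma(S)$ over the samples $S$ in $A_j$. These sets are compact and miss $o$. By Lemma 6 (b) and (c), a spread finite set $S'\subset K$ has $b(S')\in\Sigma(S)$ only if $S'=S$. Hence, almost surely on the event that $P_n$ is spread,
$$\Sigma(P_n)\subset Z_j\iff\iota_n=j\qquad(j\ge2). \tag{8}$$

**Step 2: the metrics.** Let $0<\zeta<1/10$, to be fixed in Step 4. There are numbers $r_n\to0$ with
$$\mathbb P\{d_0(\mu,q_n)>r_n\}\le n^{-3}\quad\text{for all }t\in J.$$
Indeed, by (2) we may take $r_n=n^{-1/3}+y_n+\ell_n$ for large $n$, and $r_n=4R$ otherwise. The function
$$\omega(r)=\zeta\inf\big(\{1\}\cup\{n^{-3}:r_n\ge r\}\big)$$
is nondecreasing and positive for $r>0$, with $\omega\le\zeta$ and $\omega(r_n)\le\zeta n^{-3}$.

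Apply Lemma 10 to each $Z_j$ with tolerance $\zeta2^{-j}$, obtaining $h_j$ and $\epsilon_j$. Apply Lemma 9 to $\mathcal U=\{h_2<\epsilon_2/4\}$, obtaining $\kappa$. Choose smooth functions $\theta_j,\beta_i:\mathbb T\to[0,1]$ as follows:

- $\theta_j$ is supported in $[-\ell_j,\ell_j]$ and equals $1$ exactly at $0$;
- $\beta_i$ vanishes near $0$, equals $1$ for $|y|\ge1/i$, and is constant on every $O_j$.

With $\beta=\sum_{i\ge1}c_i\beta_i$ and $\phi_j=\tau_j(h_j-e_j)$, define
$$w_t(s,y)=\sum_{i\ge1}c_i\beta_i(y)\Big(1-\sum_{j\ge2}\theta_j(y-t_j)\Big)+\sum_{j\ge2}\theta_j(y-t_j)\,\phi_j(s).$$
Each term of either series involves only finitely many $t_j$, so each of its derivatives is bounded uniformly in $t$.

First choose the $c_i>0$ so small that the $i$-th term of the first series has $C^{i+2}$-norm at most $\kappa2^{-i-1}$, and that $\beta(y)\le\omega(\min(|y|,R-1))$. Then choose the $\tau_j>0$ successively, so small that for all $e_j\in[\epsilon_j/2,\epsilon_j]$:

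- Lemma 10 applies to $\phi_j$;
- the $j$-th term of the second series has $C^j$-norm at most $\kappa2^{-j}$;
- $\sup|\phi_j|$ is less than the value of $\beta$ on $O_j$;
- $\tau_j\epsilon_j<\tau_2\epsilon_2/4$ if $j\ge3$.

Put $\phi_0=0$, $W_j=W^{\phi_j}$ and $b_j=b^{\phi_j}$ for $j\in\{0,2,3,\dots\}$. For spread $Q$ the value $W_j(Q)$ is strictly decreasing in $e_j$, since some of the geodesics to $b_j(Q)$ enter $\{\chi>0\}$. So we can choose the $e_j$ successively, each outside a countable set, such that for every $n$ the values $W_j(P_n)$ are a.s. pairwise distinct when $P_n$ is spread.

Now $w_t$ is smooth, $\|w_t\|_{C^2}\le\kappa$, and $t\mapsto w_t$ is continuous from the product topology to the supremum norm. Let $d_t$ be the distance of $g_{w_t}$. Since $|w_t|\le\beta$, Lemma 8 gives $|\chi w_t|\le\omega(d_0(\mu,\cdot))$. Comparing lengths inside the $g_0$-ball of radius $d_0(\mu,q)$ about $\mu$, we obtain
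$$|d_t(\mu,q)^2-d_0(\mu,q)^2|\le\omega(d_0(\mu,q))\,d_0(\mu,q)^2 . \tag{9}$$

**Step 3: locating the means.** We claim that every $g_{w_t}$-mean $p$ of a measure $Q$ on $K$ has the form $(b_j(Q),t_j)$, where $j$ minimizes $W_j(Q)$.

The page $t_j$ carries the metric $(1+\chi\phi_j)g_{\mathbb H}$. Hence $F^Q(p)\le W_j(Q)$ for every $j$. Using page $0$ we also get $d_t(\mu,p)\le2(R+1)$, so $\chi(\Pi p)>0$ unless $p$ is on the binding.

There is a single index $j$ such that, along all legs of $p$ and off the binding,
$$w_t(s,y)\ge\phi_j(s),\quad\text{with equality only if }y=t_j. \tag{10}$$
To see this, note that (10) holds for $y\in O_j$, and that it holds with $j=0$ for $y$ outside all the $O_i$. In case (A) of Lemma 9 take $j=2$: on $\mathcal U$ we have $\phi_2<-\tau_2\epsilon_2/4<\phi_i$ for all $i\ne2$. In case (B), the endpoints of the $O_i$ are walls. So either all legs stay in the interval $O_j$ that contains the $y$-coordinate of $p$, or they all avoid every $O_i$.

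Projecting the legs to $D$ and using (10) gives $F^Q(p)\ge W_j(Q)$. Equality is possible only if $p$ lies on page $t_j$ and $\Pi p=b_j(Q)$. This proves the claim.

By Lemma 10 (ii), $P$ therefore has the unique mean $\mu$, and $V=W(P)$ for every $t$. A sample that is not spread has the unique mean $b(P_n)$, on the binding. A spread sample has a.s. the unique mean $(b_j(P_n),t_j)$, where $j$ does not depend on $t$. By dominated convergence,
$$V_n(t)=\mathbb E\,d_t(\mu,\hat\mu_n)^2$$
is continuous on $J$.

**Step 4: exact adjustment.** By (8) and Lemma 10 (i) and (iii), a spread sample has its mean on page $t_{\iota_n}$, except on an event of probability at most $\sum_{j\ge2}\zeta2^{-j}n^{-3}\le\zeta n^{-3}$. Off that event, $\hat\mu_n=q_n$ if $\iota_n=0$. Otherwise Lemma 10 (iv) gives $d_0(\hat\mu_n,q_n)\le\zeta2^{-\iota_n}$. All distances involved are at most $10R$, so (9) yields
$$|V_n(t)-U_n(t)|\le C\Big(\zeta n^{-3}+\zeta\,\mathbb P(E_n)+\zeta2^{-n}+\mathbb E\,\omega(d_0(\mu,q_n))\Big)\le C'\zeta n^{-3}.$$
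Here $C'$ depends only on $R$ and $\sup_nn^3\mathbb P(E_n)$. We fix $\zeta<c_*/C'$. By (7), the function $V_n-v_n$ then has opposite signs on the two faces $t_n=y_n\pm\ell_n$ of $J$.

The Poincaré–Miranda theorem (Kulpa, 1997) says that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each component has opposite signs on the corresponding pair of faces. Freezing $t_n=y_n$ for $n>k$, we obtain $t^{(k)}\in J$ with $V_n(t^{(k)})=v_n$ for $2\le n\le k$. Since $J$ is compact, these points have a limit point $t$, and $V_n(t)=v_n$ for all $n\ge2$. Thus $\mathfrak m_n=a_n$ for all $n$ on $(M_0,g_{w_t})$.

**Step 5: transfer to $M$.** The region $D$ is homeomorphic to a closed disc with $N$ closed boundary arcs removed. So $M_0$ is homeomorphic to a proper open subset of $S^3$. Homeomorphic smooth three-manifolds are diffeomorphic (Munkres, 1960), and hence $M_0\times\mathbb R^{m-3}$ embeds as an open subset of $M$. Passing to this Riemannian product changes no mean.

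Give $M$ a smooth metric that agrees with the product metric on the ball of radius $20R$ about $\mu$. In both spaces, $K$ lies within $R+1$ of $\mu$, so all means of measures on $K$ lie within $2(R+1)$ of $\mu$. Distances between such points are realized inside the common ball. Hence all means and variances agree. ∎

## 4 Nonsingular Covariance

The hypothesis of the next theorem holds, for instance, whenever $X$ has a density. Its proof uses semiconcavity to control an empirical process, as does Nakabayashi (2026). For symmetrization and Dudley's entropy bound see van der Vaart and Wellner (1996).

**Theorem 11.** *Under Assumptions 1, suppose that $\operatorname{Cov}[\log_\mu X]$ is nonsingular. Then there is $C$ such that $V_k\le CV_n$ whenever $k\ge Cn$.*

*Proof.* Constants depend only on $M$ and $X$. Put
$$\varphi(r)=\min_{d(p,\mu)\ge r}\frac{F(p)-F(\mu)}{d(p,\mu)},\qquad L_n=\sup_{p\ne\mu}\frac{|(F_n-F)(p)-(F_n-F)(\mu)|}{d(p,\mu)}.$$
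The function $\varphi$ is positive and nondecreasing, and $\varphi(r)\le\Lambda r$ by (1). It suffices to show that for some $r_1>0$ and all $n$,
$$c\int_0^{r_1}re^{-Cn\varphi(r)^2}dr\le V_n\le C\int_0^{r_1}re^{-cn\varphi(r)^2}dr. \tag{11}$$

*Upper bound.* By uniform semiconcavity, for large $C_0$ the functions
$$G_x(v)=C_0|v|^2+d(x,\mu)^2-2\langle\log_\mu x,v\rangle-d(x,\exp_\mu v)^2$$
are convex, nonnegative and uniformly Lipschitz on a fixed ball about $0$. They vanish at $0$, and $\mathbb EG_X(v)\le C_0|v|^2$.

For small $r$, let $\Phi_r(x)$ be the sum of $G_x/r$ over the vertices of $[-r,r]^m$. By convexity it dominates $G_x(v)/r$ for $|v|\le r$. Since $\Phi_r\le C$ and $\mathbb E\Phi_r(X)\le Cr$, we have $\mathbb E\Phi_r(X)^2\le Cr$. Symmetrization and Dudley's bound give
$$\frac{\sqrt n}{r}\,\mathbb E\sup_{|v|\le r}\Big|\int G_x(v)\,d(P_n-P)\Big|\le C\,\mathbb E\int_0^{\|\Phi_r\|_{L^2(P_n)}}\sqrt{\log(C/s)}\,ds\le Cr^{1/4}.$$
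Sum this over dyadic $r$, add the linear term, and apply Dudley's bound directly to the points $p$ away from $\mu$. This yields $\mathbb EL_n\le Cn^{-1/2}$. One observation changes $L_n$ by at most $C/n$, so the bounded differences inequality gives
$$\mathbb P\{L_n\ge\lambda\}\le Ce^{-cn\lambda^2}. \tag{12}$$
Since $d(\hat\mu_n,\mu)\ge r$ implies $L_n\ge\varphi(r)$, the upper bound in (11) follows. By monotonicity of $\varphi$, the integral may be cut off at any fixed small $r_1>0$.

*Lower bound.* Let $r\le r_1$, and let $p=\exp_\mu v$, with $|v|=d(p,\mu)$, attain $\varphi(r)$. If $r_1$ is small then so is $|v|$, because $\varphi(|v|)\le\Lambda r_1$. The variable
$$Y=\frac{d(X,p)^2-d(X,\mu)^2}{|v|}$$
is uniformly bounded and has mean $\varphi(r)$. It differs from $-2\langle\log_\mu X,v/|v|\rangle$ by at most $C|v|^{1/2}$ in $L^2$. Its variance is therefore bounded below.

Put $\lambda=\varphi(r)+n^{-1/2}$, which is small for small $r_1$ and large $n$. By the Paley–Zygmund inequality, a sum of $l$ independent copies of $Y-\mathbb EY$ is below $-c\sqrt l$ with probability at least $c$. Splitting the sample into $\lceil Cn\lambda^2\rceil\le n$ nearly equal blocks, we obtain
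$$\mathbb P\{F_n(p)-F_n(\mu)\le-\lambda|v|\}\ge e^{-Cn\lambda^2}.$$
By (12) and $n\lambda^2\ge1$, at least half of this lower bound remains after intersecting with $\{L_n\le C_1\lambda\}$, if $C_1$ is large. On the intersection,
$$-C_1\lambda\,d(\hat\mu_n,\mu)\le F_n(\hat\mu_n)-F_n(\mu)\le-\lambda r .$$
Thus $\mathbb P\{d(\hat\mu_n,\mu)\ge r/C_1\}\ge ce^{-Cn\varphi(r)^2}$. Integration proves the lower bound for large $n$. For the remaining $n$ it follows from $V_n>0$. ∎

## 5 Examples

By Theorem 5, each of the following occurs on every closed manifold of dimension at least three, for a suitable smooth metric.

1. **Smeariness along the primes.** Take $a_n=n/\log(n+1)$ for prime $n$ and $a_n=1$ otherwise. By Theorem 11 and Bertrand's postulate, every random variable with this modulation has singular covariance.
2. **FSS of neither type.** Take $a_n=1$ for odd $n$ and $a_n=2$ for even $n$.
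3. **One bad sample size.** For any $n_0\ge2$, take $a_{n_0}=3.99\,n_0$ and $a_n=1$ otherwise. The mean of $n_0$ observations has almost four times the variance of a single observation, while $n_0\pm1$ observations give exactly the Euclidean variance.
4. **A Euclidean random variable on a curved surface.** Take $a_n\equiv1$. The data and $\mu$ lie on page $0$, which has curvature $-1$. Moreover $0\le F(o,y)-F(\mu)\le\beta(y)V$, so $F$ is flat to infinite order in the direction normal to that page. The modulation detects neither the curvature nor this degeneracy.

The metric in Theorem 5 depends on the sequence. We have not determined the modulations on surfaces, nor those of a fixed metric such as the round sphere.
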